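# Encoder–Decoder Transformers: Exact Preperiods and the Cost of Eliminating Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahvonen, Heiman, Kuusisto, Moreno and Selin showed that floating-point encoder–decoder transformers generate ultimately periodic sequences, and that their autoregression can be replaced by sentences of counting propositional logic (CPL). We study what this replacement costs. We use their model (soft attention, no positional encodings, sums in increasing order) with $p\ge3$ significand bits, standard rounding and a freely chosen exponent length. First, under deterministic generation with $L$ decoder layers and $v$ output tokens, the longest possible finite output has length exactly
$$B=\sum_{j\ge0}\binom Lj\binom{v+1}{j+1}(3\cdot2^p-1)^j.$$
A greedy transformer of size polynomial in $L$, $v$ and $2^p$ attains it. For $v\ge2$, the matrix of sentences describing the preperiod needs exactly $B-2$ columns in the worst case. Second, for fixed $p$, such long outputs can carry arbitrary computations. Consequently, acceptance by greedy transformers is EXP-complete, and they have equivalent CPL-sentences of polynomial size, with subformulae shared, if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$. Finally, transformers that sample their tokens and accept with probability above $1/2$ also have equivalent CPL-sentences, but unconditionally not of polynomial size.

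## 1 Introduction

A transformer [12] writes text by repeatedly appending a token to its own context. Much of the theory of transformers asks what this feedback adds to a single forward pass. With growing precision or suitable positional encodings, it allows the simulation of Turing machines and circuits [3, 7, 10].

Ahvonen et al. [1] found that the feedback can be removed from floating-point encoder–decoder transformers without positional encodings. Every output ends or enters a short loop, and the whole output is described by two finite matrices of CPL-sentences. The language recognized is defined by a single sentence. These results leave open how late the loop can begin and how large the sentences must be. Small bounds would turn them into a method for skipping generation altogether.

We show how far these quantities can be reduced. All results concern the model of [1], with the rounding conventions of Section 2.1. Let $p\ge3$ be the number of significand bits, and put
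$$k:=3\cdot2^p-1,\qquad B(L,v):=\sum_{j\ge0}\binom Lj\binom{v+1}{j+1}k^j.$$
The *output tokens* of a transformer are the tokens it is allowed to generate, other than the end marker EOS.

In Section 3, we find the exact time by which generation must end or repeat.

**Theorem 1.** *Let $L,v\ge1$. Consider a transformer with $p$ significand bits, $L$ decoder layers and $v$ output tokens that generates deterministically.*

1. *Every finite output has at most $B(L,v)$ tokens, including EOS.*
2. *In every infinite output, the lengths of the preperiod and the period sum to at most $B(L,v)-1$.*

*The first bound, and for $v\ge2$ also the second, is attained by a greedy transformer of size polynomial in $L$, $v$ and $2^p$, with a suitable exponent length.*

The bounds do not depend on the width, the number of heads, the encoder or the input. For fixed $p$, the function $B$ is a polynomial of degree $v$ in $L$ and of degree $L+1$ in $v$, and it is at least $k^{\min(L,v)}$. For example, $p=8$ and $L=v=2$ give $592{,}894$ tokens.

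Theorem 1 gives lower bounds for two translations of [1], into matrices of sentences and into the temporal logic $\mathrm{GPTL}^-$.

**Corollary 2.** *Let $v\ge2$. For the transformers of Theorem 1, $B(L,v)-2$ columns in the preperiod matrix always suffice and are sometimes necessary. A generation-equivalent tuple of $\mathrm{GPTL}^-$ may need at least $(B(L,v)-1)/v-1$ distinct past subformulae. Both lower bounds hold for greedy transformers of size polynomial in $L$, $v$ and $2^p$.*

A long output could still be easy to predict, in which case language recognition would not need large sentences. In Section 4, we show that the time before the loop can be spent on arbitrary computation.

**Theorem 3.** *Fix $p\ge3$ and a deterministic or probabilistic one-tape Turing machine $M$. Given $n,L,v\ge1$, one can construct, in time polynomial in $n+L+v$, a sampling transformer with $2L+O(1)$ decoder layers and $O(v)$ output tokens that has the following property. If $M$ always halts on $x\in\{0,1\}^n$ within $B(L,v)/3-1$ steps, then on an encoding of $x$ the transformer generates its accepting token with exactly the probability that $M$ accepts $x$. If $M$ is deterministic, sampling and greedy generation coincide on these inputs.*

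This ties the cost of eliminating autoregression to circuit complexity. We measure sentences with repeated subformulae counted once.

**Theorem 4.** *Fix $p\ge3$.*

1. *Deciding whether a given greedy transformer accepts a given input is EXP-complete. If $L\le m$ or $v\le m$, instances of size $s$ can be decided in time $s^{O(m)}$, and under either restriction the exponent must be $\Omega(m)$.*
2. *The languages of greedy transformers are defined by CPL-sentences of size polynomial in that of the transformer if and only if $\mathrm{EXP}\subseteq\mathrm{P/poly}$.*

For probabilistic generation, which [1] mostly leaves to future work, the size lower bound is unconditional.

**Theorem 5.** *Fix $p\ge3$, and let a sampling transformer accept when it generates its accepting token with probability above $1/2$. Its language is defined by a CPL-sentence, but no polynomial in the size of the transformer bounds the size of the smallest such sentence.*

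Section 5 concludes and discusses limitations. Proofs marked as sketches are given in full in the appendices.

**Related work.** Besides [1], the closest papers are [5], [9] and [3]. Li & Cotterell [6] related fixed-precision decoders to partially ordered automata. Building on this, Henry et al. [5] bound the height of the relevant automata by $\binom{rL+|\Sigma|}{|\Sigma|}$, where $r$ depends on the number format. They also show that at least linear dependence on $L$ and on the number of floats is needed. Their aim is length generalization, for which Yang et al. [13] give exponential bounds, with a lower bound that comes from growing precision. Theorem 1 concerns words that the transformer must produce itself, and it is exact in depth, vocabulary and precision simultaneously. A binomial bound does not give the right answer here: $\binom{kL+v}{v}$ has degree $v$ in $k$, whereas $B$ has degree $\min(L,v)$.

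Masopust & Thomazo [9] proved a tight binomial bound on the depth of automata for piecewise testable languages. Our extremal word extends theirs to counting thresholds above one. The idea of writing a machine run alongside such a word appears in hardness proofs for partially ordered automata; see Masopust & Krötzsch [8]. Park et al. [11] obtained saturation bounds for repeated floating-point addition with the same leading constant as our $k$. We give a separate proof because we need the exact value.

Brösamle & Eckstein [3] simulate $t$ machine steps with logarithmic depth and width and a constant number of significand bits, using positional encodings. Earlier simulations use positional encodings [7] or growing precision [10]. Theorem 3 uses no positional encodings and a fixed significand, so it applies to the model in which autoregression can be eliminated. It also allows either the depth or the number of output tokens to stay constant.

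Bergsträßer et al. [2] prove succinctness results for hard-attention transformers that check a given word. Our intermediate programs are in the style of B-RASP [14], and we test equality through attention scores as in [2].

## 2 Preliminaries

The **$k$-projection** of a multiset replaces each multiplicity above $k$ by $k$. We write $B$ for $B(L,v)$. Vandermonde's identity and the last nonzero term of the sum give
$$\max\left\{k^{\min(L,v)},\tbinom{L+v+1}{v}\right\}\le B\le k^{\min(L,v)}\tbinom{L+v+1}{v}.\tag{1}$$

### 2.1 Floating-point numbers

The format $\mathcal F(p,q)$ has a sign bit, $q$ exponent bits and $p$ significand bits, counting the leading bit. It includes subnormal numbers, $\pm\infty$ and NaN. Each operation is rounded to the nearest float, and $\oplus$ denotes rounded addition. As in [1], the terms of a sum are added in increasing order. In a dot product, each product is rounded first.

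An exact result requires us to fix some further details. Ties go to the even significand, overflow follows the IEEE rule, and the two zeros are identified. For $z\le0$, we assume the following about the approximation of $e^z$:

- it equals $1$ at $z=0$;
- it is correct within a factor of two when $e^z$ is in the normalized range;
- it equals $0$ when $e^z$ is below a quarter of the least positive float;
- it is computable in time polynomial in $p+q$.

The upper bounds of Theorem 1 do not use these four assumptions.

### 2.2 Encoder–decoder transformers

A transformer over a vocabulary $\Sigma$ first embeds each token as a vector of floats. The **encoder** processes a nonempty input word with layers of unmasked self-attention and MLPs. The **decoder** processes the output positions $0,1,2,\dots$, where position $0$ holds a special token BOS. Each **decoder layer** applies masked self-attention, cross-attention to the encoder, and an MLP with one hidden ReLU layer. Every sub-layer has a residual connection.

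An attention sub-layer concatenates its heads and applies a linear map. A head computes
$$\operatorname{softmax}\left(\frac{(YW^Q)(XW^K)^\top}{\sqrt{d_k}}\right)XW^V,$$
where softmax subtracts the largest score before exponentiating. A masked head at position $i$ uses only positions $0,\dots,i-1$, and it returns zero at position $0$. There are no positional encodings. The last layer is followed by a linear map and, optionally, a final softmax. The **size** of a transformer is the number of bits needed to list its parameters.

In **deterministic generation**, an arbitrary function maps the final vector at the last position to an output token or to EOS. The token is appended, and EOS stops the process. If the output is infinite and ultimately periodic, its **preperiod** is the shortest prefix after which it is periodic, and its **period** is the shortest word that then repeats. Two systems are **generation-equivalent** if they have the same output on every input.

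Suppose the final softmax has one coordinate for each output token and one for EOS. A **greedy** transformer chooses the first largest coordinate. A **sampling** transformer chooses with probabilities proportional to the coordinates. Both choose EOS if NaN occurs. A greedy transformer **accepts** if it generates a designated accepting token. A sampling transformer accepts if it does so with probability above $1/2$.

### 2.3 Logic

Formulae of $\mathrm{GPTL}^-$ are built from tokens using Boolean connectives and two modalities. The formula $\langle G\rangle_{\ge t}\varphi$ says that at least $t$ input positions satisfy $\varphi$. The **past** formula $\langle P\rangle\varphi$ says that some earlier output position satisfies $\varphi$; it is false at input positions. A tuple of formulae generates tokens by applying a function to its truth values at the last position.

A **CPL-sentence** has no past modality, and all its tokens occur under $\langle G\rangle$. Its **size** is the number of distinct subformulae plus the bit lengths of their thresholds. Lower bounds for this measure also apply to the written length. A sentence can be evaluated in time polynomial in its size and the input length.

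Following [1], a pair $(\Psi_1,\Psi_2)$ of matrices of sentences also describes an output. The sentences are evaluated on the input, and a fixed function turns each column into a token. The output is the word spelled by $\Psi_1$, followed by infinitely many copies of the longest repetition-free prefix of the word spelled by $\Psi_2$. It is cut after the first EOS. We call $\Psi_1$ the **preperiod matrix**.

## 3 The length of generation

We first determine how long a transformer can avoid repeating itself. We then apply the answer to the logics.

### 3.1 Exact bounds

*Proof of Theorem 1.* (Sketch.) A floating-point sum depends on multiplicities only up to $k$ (Appendix A). Conversely, one decoder layer can count all the way to $k$ among the earlier positions that agree with the current one on chosen features (Appendix B).

The first layer thus divides the output into intervals on which all capped token counts are constant. The second layer can restart the counts inside each interval, and so on. Once a token occurs twice within an interval of the last layer, the output is periodic. Counting the intervals gives the upper bounds.

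The bounds are attained by the following rule. After the token $a_s$, write $a_{s+1}$ if the last layer has counted $k$ copies of $a_s$, and write $a_1$ otherwise. The full proof is in Appendix C. ∎

### 3.2 Token generation by logics

*Proof of Corollary 2.* By Lemma 7, the output depends only on the $k$-projection of the multiset of input tokens. There are finitely many projections, and each is defined by a sentence. By taking disjunctions of these sentences, we can prescribe the columns separately for each projection.

Pad finite outputs with EOS. Let $\Psi_1$ spell the first $B-2$ tokens and $\Psi_2$ the next $v$ tokens. An infinite output has a preperiod of length at most $B-2$ and a repetition-free period (Appendix C.2), so it is described correctly. A finite output has at most two tokens beyond $\Psi_1$, the last being EOS, so it is also described correctly.

Conversely, an infinite output described by $(\Psi_1,\Psi_2)$ has a preperiod no longer than the number of columns of $\Psi_1$. Appendix C.3 gives a transformer whose preperiod has length $B-2$.

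For $\mathrm{GPTL}^-$, we count the states in the periodicity argument of [1]. Fix an input and a tuple with $r$ distinct past subformulae. Let $w_i$ be the $i$th generated token and $H_i$ the set of past subformulae true at $i$. The $\langle G\rangle$-subformulae have constant truth values, so $(w_i,H_i)$ determines the next pair. Hence no pair repeats in a finite output. The sets $H_i$ only grow, so at most $v(r+1)$ pairs occur. To generate the longest finite output of Theorem 1, the tuple must therefore satisfy $B-1\le v(r+1)$. ∎

## 4 The cost of eliminating autoregression

We turn to language recognition. We encode $x\in\{0,1\}^n$ by the input $W(x)$ consisting of a token $b_0$ and the tokens $b_i$ with $x_i=1$. The tokens $b_0,\dots,b_n$ are not output tokens.

### 4.1 Simulating Turing machines

*Proof of Theorem 3.* (Sketch.) The positions of the extremal word have distinct vectors of counts, so the word can serve as a clock. The transformer writes the configurations of $M$ as rows, and one clock numbers the columns.

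Two more clocks advance alternately between rows. They show $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$ in row $t$. The previous row is then the only earlier row that agrees with the current row on one of these two clocks. Thus equality tests suffice to find the cell above the current one. The full proof is in Appendix D. ∎

### 4.2 Greedy transformers

*Proof of Theorem 4.* (1) By Theorem 1, an accepting token appears within $B$ steps or never. Direct simulation takes time $(sB)^{O(1)}$. By (1), this is $s^{O(\min(L,v))}$, which proves both upper bounds.

A language in EXP is decided by a one-tape machine in time $2^{g(n)}$ for some polynomial $g\ge1$. Take $L=v=g(n)$. Then $B/3-1\ge k^{g(n)}/3-1\ge2^{g(n)}$. Theorem 3 gives, in polynomial time, a greedy transformer $T_n$ that accepts $W(x)$ exactly for the words $x\in\{0,1\}^n$ in the language. This proves EXP-hardness.

For the bound on the exponent, fix a one-tape universal machine with at most cubic simulation overhead. By the time hierarchy theorem, for each $r\ge1$ there is a language in $\mathrm{DTIME}(n^{r+1})\setminus\mathrm{DTIME}(n^r)$. The universal machine decides it in time $O(n^{3r+3})$ when a fixed code is prefixed to the input.

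By (1), both $B(3r+4,n)$ and $B(n,3r+4)$ are $\Omega(n^{3r+4})$. For large $n$, Theorem 3 therefore reduces the language to instances with $O(r)$ layers, and also to instances with $O(r)$ output tokens. Both reductions take time $O(n^c)$, with $c$ independent of $r$. For $r\ge c$, neither family of instances can be decided in time $O(s^{r/c})$.

(2) Suppose that sentences of polynomial size always exist. Given a language in EXP, use the sentence for $T_n$ as advice and evaluate it on $W(x)$. This puts the language in P/poly.

Conversely, suppose $\mathrm{EXP}\subseteq\mathrm{P/poly}$. By Lemma 7, acceptance is determined by the transformer and the truth values of the $k|\Sigma|$ sentences $\langle G\rangle_{\ge t}\sigma$ with $1\le t\le k$. Deciding acceptance from these data is in EXP, so it has circuits of polynomial size. Fix the bits describing the transformer and substitute the sentences for the remaining inputs. Each gate becomes a subformula of the required sentence. ∎

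Since $\mathrm P\ne\mathrm{EXP}$, part (1) also shows unconditionally that no polynomial-time algorithm produces an equivalent sentence.

### 4.3 Sampling transformers

A language is in PEXP if some probabilistic machine that always halts in time $2^{n^{O(1)}}$ accepts exactly its members with probability above $1/2$. Buhrman, Fortnow & Thierauf [4] proved that $\mathrm{PEXP}\not\subseteq\mathrm{P/poly}$.

*Proof of Theorem 5.* By Lemma 7, every next-token distribution depends on the input only through the $k$-projection of its multiset of tokens. The same is therefore true of the acceptance probability. A disjunction over the accepted projections defines the language.

Now choose a language in $\mathrm{PEXP}\setminus\mathrm{P/poly}$ and a one-tape machine for it. With $L=v$ a sufficiently large polynomial in $n$, Theorem 3 gives sampling transformers $T_n$ of polynomial size that accept $W(x)$ exactly when $x\in\{0,1\}^n$ belongs to the language. Equivalent sentences of polynomial size would serve as advice and put the language in P/poly. ∎

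The lower bound uses only that sentences can be evaluated in polynomial time. It therefore also holds when the replacement is a transformer that classifies its input in one forward pass.

## 5 Conclusion

We have determined the longest finite output and the optimal number of columns in the preperiod matrix for the transformers of [1]. For language recognition, removing autoregression at polynomial cost in size is equivalent to $\mathrm{EXP}\subseteq\mathrm{P/poly}$ under greedy generation, and it is impossible under sampling with threshold $1/2$.

The proof of the upper bounds in Theorem 1 is unchanged if layer normalization is added or BOS is replaced by a prompt. Those bounds thus also hold for decoder-only transformers with the same arithmetic, whatever the length of the prompt.

**Limitations.** We rely on summation in increasing order, and the exact value of $k$ was computed for ties-to-even rounding. The exponent length in our constructions grows, although for fixed $p$ only doubly logarithmically in the size. The extremal transformers have size polynomial in $2^p$ rather than in $p$. The lower bound of Theorem 5 is only superpolynomial. All weights are chosen by hand, and we make no claim about trained models.

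## Appendix A. The exact saturation bound

Put $R:=2^p$ and $\delta:=2^{1-p}$, so that $k=3R-1$. Consecutive floats in $[2^e,2^{e+1}]$ differ by $2^e\delta$. With an unbounded exponent range, define
$$y_0:=-2R,\qquad y_{t+1}:=y_t\oplus(1+\delta).$$

**Lemma 6.**

1. *We have $y_{t+1}-y_t\ge1$ for $t<k$, and $y_t=2R$ for $t\ge k$.*
2. *In every format $\mathcal F(p,q)$, the sum of a multiset equals the sum of its $k$-projection.*

*Proof.* (1) We follow the sequence. While the spacing is $2$, adding $1+\delta$ moves to the next float. Thus $R/2$ steps lead to $-R$.

The sequence then visits the integers up to $-3$. The extra $\delta$ is less than half the spacing, except on arrival at $-4$ and $-3$. Those two cases are ties, and both numbers have even significands because $p\ge3$.

The next seven values are
$$-2+\delta,\quad-1+2\delta,\quad3\delta,\quad1+4\delta,\quad2+4\delta,\quad3+4\delta,\quad4+4\delta.$$
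The first four additions are exact. The next two are ties, resolved to the even significands $2^{p-1}+2$ and $3\cdot2^{p-2}+2$. (For $p=3$, the second is instead the rounding of $4.25$ to $4=3+4\delta$.) The last addition rounds down.

Write $m^+$ for the float after $m$. We have reached $4^+$. Let $4\le m<R$ be an integer with $2^e\le m<2^{e+1}$. Then
$$m^++1+\delta=(m+1)+(2^e+1)\delta.$$
The spacing above $m+1$ is $2^e\delta$ or $2^{e+1}\delta$. Since $e\ge2$, the sum rounds to $(m+1)^+$ in both cases. Hence the sequence reaches $R^+=R+2$ exactly $2R$ steps after $-R$.

Another $R/2-1$ steps of length $2$ lead to $2R$. This value is fixed, since the spacing above it is $4$. There were $3R-1$ steps in total, each of length at least $1$.

(2) Equal terms are added consecutively. It therefore suffices to show that, for every $x$, iteration of $z\mapsto z\oplus x$ is stationary after $k$ steps. This is immediate if $x=0$ or an operand is not finite.

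A sum in the subnormal range is exact, and an overflow produces a fixed point. We may thus assume an unbounded exponent range. By symmetry and scaling, we may also assume $1\le x<2$.

Suppose $x>1$. Every $z<-2R$ and every $z\ge2R$ is fixed, since the spacing above it is at least $4$. From any other starting value, monotonicity of rounding shows that the $t$th iterate is at least $y_t$. The $k$th iterate is therefore fixed.

Suppose $x=1$. Outside $[-R,R)$ the spacing above $z$ is at least $2$. There $z$ can move only in a tie, from an odd significand to an even one. Hence there is at most one move before the sequence stops or enters $[-R,R)$, and at most one after it leaves. By monotonicity, it leaves within $2R$ steps. Finally, $2R+2\le k$. ∎

**Lemma 7.** *The output of a head at a position depends only on the vector at that position and the $k$-projection of the multiset of vectors attended to. All decoder vectors depend on the input only through the $k$-projection of its multiset of tokens.*

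*Proof.* If two multisets have equal $k$-projections, so do their images under any function. Fix the query. The projection determines the largest score, and then, by Lemma 6, the softmax denominator. Each weighted value is now a function of the attended vector. A second application of Lemma 6 shows that their sum is determined.

Consider two inputs with equal projections. By induction over the encoder layers, positions with the same token have the same vector, both within and across these inputs. The final encoder vectors thus have equal projections, and cross-attention cannot distinguish the inputs. ∎

## Appendix B. From programs to transformers

Both of our constructions use the following programs. A **program** has a finite list of Boolean **features** of the output positions $i\ge1$. A **literal** is a feature or its negation.

Each feature has a level. A feature of level $0$ says that the current token belongs to a given subset of $\Sigma$; we always include the true feature $\top$. A feature of positive level uses only literals of lower levels and has one of three forms.

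- An **input test** says that a given token occurs in the input.
- A **conjunction** says that all literals in a given set hold at $i$.
- A **count** says that at least $t$ positions $j$ with $1\le j<i$ match $i$, where $1\le t\le k$. Matching is specified by a set of pairs $(\alpha,\beta)$ of literals. Position $j$ matches $i$ if no pair has $\alpha$ true at $i$ and $\beta$ true at $j$.

Using $\top$, matching can require any literal at $i$ or at $j$. The pairs $(\varphi,\neg\varphi)$ and $(\neg\varphi,\varphi)$ require $i$ and $j$ to agree on $\varphi$.

A program also has a **default token** and a set of **rules** $(\alpha,\sigma)$, where $\alpha$ is a literal and $\sigma$ is EOS or an output token other than the default. The rule **fires** where $\alpha$ holds.

**Lemma 8.** *Consider a program with levels at most $L$ and with $s$ features, rules and tokens in total. There is a transformer with $L$ decoder layers, $p$ significand bits and size polynomial in $s+L+p$ whose final softmax is exactly as follows.*

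1. *At BOS, and wherever no rule fires, the default token has probability $1$.*
2. *Where exactly one rule fires, its token has probability $1$.*
3. *Where exactly two rules fire, with different tokens and with literals of conjunction features, each of the two tokens has probability $1/2$.*

*For fixed $p$, the transformer can be constructed in polynomial time.*

*Proof.* Intuitively, BOS starts an attention sum at $y_0$, and each matching position advances it by one step. We give the matching positions so little weight that they do not affect the softmax denominator.

**Representation.** Let $d_k=O(s^2)$ be a power of four exceeding the number of pairs in every count. Choose $q$ least with $2^q\ge C(p+\log s)$, where $C$ is a sufficiently large absolute constant, and put $K:=2^q$. Then $\exp(z)$ evaluates to $0$ for $z\le-K$. All nonzero numbers below have magnitude between $2^{-O(p)}$ and $K(Rs)^{O(1)}$, so there is no overflow and no other underflow.

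Each literal has a coordinate. At positions $i\ge1$, it will hold $0$ if the literal is false and a number in $[1,4R]$ if it is true. For literals of features other than counts, that number will be $1$. At BOS, all these coordinates hold $0$. An additional coordinate $\mathit{bos}$ holds $1$ at BOS and $0$ elsewhere.

The embedding supplies $\mathit{bos}$ and level $0$. The encoder has zero weights and hence passes on the embedding. Decoder layer $\ell$ computes level $\ell$. Every head and MLP writes only to coordinates that were previously zero, so the residual connections are exact.

**Two constants.** Let $\gamma$ be the power of two in $[2p+2,4p+4)$, and let $\varepsilon$ be the computed value of $\exp(-\gamma)$. Then $2^{-O(p)}\le\varepsilon<2^{-2p-1}$.

A rounded sum of copies of $x\in[1,2)$ never exceeds $2R$, because $2R\oplus x=2R$. By scaling, any sum of copies of $\varepsilon$ is at most $2R\varepsilon<\delta/2$. Adding $1$ to it gives exactly $1$.

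We also need a float $\eta$ such that $\varepsilon\eta$ rounds to $1+\delta$. Take the least float with $\varepsilon\eta>1+\delta/2$, and let $\eta^-$ be its predecessor. If $\eta^-$ is a power of two, then $\varepsilon\eta^-$ is a float and hence at most $1$, so $\varepsilon\eta\le1+\delta$. Otherwise $\eta/\eta^-\le1+\delta/(1+\delta)$, and
$$\varepsilon\eta\le\left(1+\frac\delta2\right)\left(1+\frac\delta{1+\delta}\right)<1+\frac{3\delta}2.$$
In both cases the product rounds to $1+\delta$.

**Counts.** Use one masked head. Its first query and key coordinates are $\top$ and $-\gamma\sqrt{d_k}\,\top$. Each pair $(\alpha,\beta)$ contributes a query coordinate $\alpha$ and a key coordinate $-K\sqrt{d_k}\,\beta$. The value is $-2R\cdot\mathit{bos}+\eta\top$.

Fix $i\ge1$. All products in a score are nonpositive, so their rounded sum is at most each of them. Thus BOS has score $0$, matching positions have score $-\gamma$, and all other positions have score at most $-K$.

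The denominator is exactly $1$, so the corresponding weights are $1$, $\varepsilon$ and $0$. If $m$ positions match, the nonzero weighted values in increasing order are $-2R$ followed by $m$ copies of $1+\delta$. By Lemma 6, the head returns $y=y_{\min(m,k)}$. The MLP represents the feature and its negation by
$$\operatorname{ReLU}(y-y_{t-1}\top)\qquad\text{and}\qquad\operatorname{ReLU}(y_t\top-y).$$
Lemma 6 shows that these have the required values. Both vanish at BOS.

**Conjunctions.** Let $y$ be the sum of the coordinates of the negated conjuncts, so that $y=0$ or $y\ge1$. One hidden unit computes $h=\operatorname{ReLU}(\top-y)\in\{0,1\}$, and another copies $\top$. The MLP outputs $h$ for the feature and $\top-h$ for its negation. Both vanish at BOS.

**Input tests.** To test for $\sigma$, use a cross-attention head with query $\top$. Positions holding $\sigma$ have key $0$ and value $R$. Other positions have key $-K\sqrt{d_k}$ and value $0$. These are read from a level-$0$ feature for $\sigma$, which we add if necessary.

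If $\sigma$ is absent, the head returns $y=0$. Otherwise, at $i\ge1$, the denominator is a rounded sum of ones and is at most $R$, so $y\ge1$. Thus $h=\operatorname{ReLU}(\top-y)$ represents absence and $\top-h$ represents presence. At BOS we have $y\ge0$, so both vanish.

**Output.** The default token has logit $K(\top+\mathit{bos})$. Each other token has logit $2K$ times the sum of the literals of its rules. In each of the three cases, the indicated tokens have equal logits, exceeding all others by at least $K$. The final softmax is therefore as claimed. ∎

## Appendix C. Proofs for Theorem 1

We define nested counters on words, show that they determine the vectors of a transformer, and construct a word that exhausts them.

### C.1 Nested counters

Fix a sequence $\kappa=(k_1,\dots,k_n)$ of positive **caps** and a word $w$. We define equivalence relations on the positions $1,\dots,|w|+1$. All positions are $\sim_0$-equivalent. For $1\le\ell\le n$ and each letter $a$, put
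$$c_{\ell,a}(i):=\min\bigl(k_\ell,\ |\{j<i: j\sim_{\ell-1}i,\ w_j=a\}|\bigr).$$
Let $i\sim_\ell i'$ if all counters of levels $1,\dots,\ell$ agree at $i$ and $i'$. The counters at $i$ depend only on $w_1\cdots w_{i-1}$, so the definition also applies to infinite words.

The classes of $\sim_\ell$ are the **$\ell$-blocks**. They are intervals, by induction, because the counters of level $\ell$ are nondecreasing within an $(\ell-1)$-block. A position $i\le|w|$ is an **$\ell$-mark** if $i\not\sim_\ell i+1$. Directly from the definition,
$$i\text{ is an }\ell\text{-mark}\iff c_{\ell',w_i}(i)<k_{\ell'}\text{ for some }\ell'\le\ell.\tag{2}$$
If $k_1=\dots=k_\ell$, it suffices to check $\ell'=\ell$, since the blocks shrink as the level increases.

Let $e_j(\kappa)$ be the $j$th elementary symmetric polynomial of the caps, and put
$$N(\kappa,v):=\sum_j\binom vj e_j(\kappa).$$
Write $\kappa'=(k_2,\dots,k_n)$. The identities $e_j(\kappa)=e_j(\kappa')+k_1e_{j-1}(\kappa')$ and $\sum_{u<v}\binom uj=\binom v{j+1}$ give
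$$N(\kappa,v)=N(\kappa',v)+k_1\sum_{u=0}^{v-1}N(\kappa',u).\tag{3}$$

**Lemma 9.** *A word with at most $v$ different letters has at most $N(\kappa,v)$ $n$-blocks.*

*Proof.* We use induction on $n$. For $n=0$ there is one block.

Consider a $1$-block $[r,r']$, and let $t$ be the sum of its level-$1$ counters. Different $1$-blocks have different values $t\in\{0,\dots,k_1v\}$. By (2), each letter of $w_r\cdots w_{r'-1}$ has level-$1$ counter $k_1$. This factor therefore has at most $\lfloor t/k_1\rfloor$ different letters.

The higher counters on $[r,r']$ are exactly the counters of this factor for $\kappa'$. By induction, the block contains at most $N(\kappa',\lfloor t/k_1\rfloor)$ $n$-blocks. Summing over $t$ gives the right side of (3). ∎

Unless stated otherwise, we now use the caps $(k,\dots,k,1)$, with $L$ copies of $k$. For these caps,
$$N(\kappa,v)=\sum_j\binom Ljk^j\left(\binom vj+\binom v{j+1}\right)=B.$$

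### C.2 The upper bounds

Fix a transformer and an input, and let $w$ be the output without EOS.

**Lemma 10.** *Let $\ell\le L$. If $i\sim_\ell i'$ and $w_i=w_{i'}$, then positions $i$ and $i'$ have the same vector after $\ell$ decoder layers.*

*Proof.* For $\ell=0$, the vector is the embedding of the token. Let $\ell\ge1$ and $i<i'$. By induction, the two positions have the same vector before layer $\ell$.

No $j\in[i,i')$ is an $\ell$-mark. Hence $c_{\ell,w_j}(i)=c_{\ell,w_j}(j)=k$. At least $k$ positions before $i$ thus hold $w_j$ and lie in the $(\ell-1)$-block of $j$. By induction, they have the same vector as $j$ before layer $\ell$.

The multisets of vectors before $i$ and before $i'$ therefore have equal $k$-projections. By Lemma 7, masked attention gives equal results at $i$ and $i'$. For a fixed input, the rest of the layer is a function of the current vector. ∎

Call $(i,i')$ a **repeat** if $i<i'$, $i\sim_Li'$ and $w_i=w_{i'}$. In a repeat, $i$ is not an $L$-mark. By (2), neither is $i'$, so $i+1\sim_Li'+1$. By Lemma 10, the token generated after $i'$ is $w_{i+1}$, which is not EOS. Thus $(i+1,i'+1)$ is again a repeat. It follows that the output is
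$$w_1\cdots w_{i-1}(w_i\cdots w_{i'-1})^\omega.$$

Suppose at least $B$ tokens other than EOS are generated. By Lemma 9, some position $i'\le B$ is not an $(L+1)$-mark. By (2), $c_{L+1,w_{i'}}(i')=1$, so there is a repeat $(i,i')$. The output is then infinite, and the lengths of its preperiod and period sum to at most $i'-1\le B-1$. This proves both upper bounds.

If we choose a repeat with $i'$ least, the letters $w_i,\dots,w_{i'-1}$ are distinct. This recovers the fact from [1] that the period is repetition-free.

### C.3 Attaining the bounds

For arbitrary caps, define words over $a_1,\dots,a_v$ as follows. The word $U_{()}(v)$ is empty, and
$$U_\kappa(v):=\left(\prod_{u=0}^{v-1}\bigl(U_{\kappa'}(u)\,a_{u+1}\bigr)^{k_1}\right)U_{\kappa'}(v).\tag{4}$$
By (3), $|U_\kappa(v)|+1=N(\kappa,v)$. For the caps $(k,\dots,k,1)$, write $U=u_1\cdots u_{B-1}$ and put $u_B:=a_{v+1}$.

**Lemma 11.** *The counters of $U$ have the following properties.*

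1. *The positions $1,\dots,B$ have distinct vectors of counters.*
2. *For $i<B$, the letter $u_i$ is the first $a_s$ with $c_{L+1,a_s}(i)=0$.*
3. *Let $i<B$ and $u_i=a_s$. Then $u_{i+1}=a_{s+1}$ if $c_{L,a_s}(i)=k$, and $u_{i+1}=a_1$ otherwise.*

*Proof.* Before the factors with index $u$ in (4), each of $a_1,\dots,a_u$ has occurred at least $k_1$ times, and $a_{u+1}$ has not occurred. Hence the $1$-marks are exactly the displayed letters $a_{u+1}$. With $a_{v+1}$ appended, every $1$-block thus spells $U_{\kappa'}(u)a_{u+1}$ for some $u$.

Apply the same argument inside the blocks. After $L$ steps, we find that every $L$-block spells
$$U_{(1)}(u)\,a_{u+1}=a_1a_2\cdots a_{u+1}$$
for some $u$. This gives (1) and (2). It also shows that $a_s$ is followed by $a_1$ at an $L$-mark and by $a_{s+1}$ elsewhere. Since the first $L$ caps are equal, $i$ is an $L$-mark exactly when $c_{L,a_s}(i)<k$, which gives (3). ∎

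A program can compute the counters. Define $\varphi_{\ell,a,t}$, for $1\le t\le k_\ell$, to be the count

> at least $t$ earlier positions hold $a$ and agree with the current position on all features $\varphi_{\ell',a',t'}$ with $\ell'<\ell$.

By induction, this feature has level $\ell$ and holds at $i$ exactly when $c_{\ell,a}(i)\ge t$.

Take these features for $\ell<L$. At level $L$, let $g_s$ be the count defining $\varphi_{L,a_s,k}$, with the additional matching requirement that the current token is $a_s$. Use the default token $a_1$ and the rules $(g_s,a_{s+1})$ for $1\le s\le v$, where $a_{v+1}$ is EOS. At most one rule fires at any position.

The program has $O(Lvk)$ features. By Lemmas 8 and 11, a greedy transformer with $L$ decoder layers and size polynomial in $L$, $v$ and $2^p$ generates $U$ followed by EOS. This output has $B$ tokens.

For $v\ge2$, replace the rule $(g_v,\mathrm{EOS})$ by $(g_v,a_v)$. The output now begins with $Ua_v$, and $(B-1,B)$ is a repeat. The output is therefore $Ua_v^\omega$. Since $U$ ends in $a_{v-1}a_v$, the preperiod has length $B-2$ and the period has length $1$. This completes the proof of Theorem 1. ∎

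## Appendix D. Proof of Theorem 3

We describe the intended output and then give a program that continues each of its prefixes correctly. Let $U$ be the word from Appendix C.3.

**Configurations.** Index the tape by the integers. The machine uses only positive cells, starts at cell $1$, and has $x$ in cells $1,\dots,n$. Let $C_t$ be the configuration after $t$ steps. It is written over a finite alphabet $\Delta$ that records the state in the scanned cell, and $\square$ denotes the blank.

Step $t$ uses a fair coin $r_t\in\{0,1\}$, or $r_t=0$ if $M$ is deterministic. It updates every cell from that cell and its two neighbours by a local rule $h_{r_t}:\Delta^3\to\Delta$.

We shift each row two columns to the right by putting $z(t,m):=C_t(m-2t-1)$. Then $z(t,m)=\square$ for $m\le1$, and
$$z(0,m+1)=C_0(m),\tag{5}$$
$$z(t,m+1)=h_{r_t}\bigl(z(t-1,m-2),\,z(t-1,m-1),\,z(t-1,m)\bigr)\quad(t\ge1).\tag{6}$$
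Put also $z(-1,m):=\square$ and $r_0:=*$.

**The intended output.** Row $t$ consists of the **cell tokens**
$$\bigl(u_m,\ t\bmod2,\ r_t,\ z(t,m),\ z(t-1,m-1),\ z(t-1,m-2)\bigr),\qquad m=1,\dots,B-1.$$
We call $u_m$ the letter of the token and $z(t,m)$ its content. Each row $t\ge1$ is preceded by the **tick token** $(u_{\lceil t/2\rceil},\,t\bmod2)$. Thus the letters of the ticks of either parity spell a prefix of $U$.

The rows stop at the first content that shows a halting state. The output then ends with the accepting token and EOS if that state accepts, and with EOS otherwise. At time $t\le B/3-1$, the head is in a column at most $3t+2\le B-1$. Hence the halting state does appear, and no clock runs out before it does. There are $O(v)$ output tokens, with a constant depending only on $M$.

**Three clocks.** Let $S$ be a set of cell or tick tokens, and let $E$ be a set of features already defined. Modify the features $\varphi_{\ell,a,t}$ of Appendix C.3, for $\ell\le L+1$, so that they count only positions that hold a token of $S$ with letter $a$ and also agree with the current position on $E$.

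Fix a position $i$, and let $w$ be the word of letters at the earlier $S$-positions that agree with $i$ on $E$. Then the modified features at $i$ encode the counters of position $|w|+1$ of $w$. This follows by induction on $\ell$, since the word associated with the $j$th of those earlier positions is $w_1\cdots w_{j-1}$.

We use this construction three times. For the two **row clocks**, $S$ is the set of ticks of one parity and $E$ is empty. They occupy levels $1,\dots,L+1$. In row $t$, they encode the counters of positions $\lceil t/2\rceil+1$ and $\lfloor t/2\rfloor+1$ of $U$. By Lemma 11(1), two cells agree on both row clocks exactly when they are in the same row.

For the **column clock**, $S$ is the set of cell tokens and $E$ consists of the features of both row clocks. It occupies levels $L+2,\dots,2L+2$. In column $m$ of any row, it encodes the counters of position $m$ of $U$. Thus two cells agree on it exactly when they are in the same column.

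**Reading the previous row.** For each $z\in\Delta$ and each row clock, add at level $2L+3$ the count

> some earlier cell has content $z$ and agrees with the current position on this row clock and on the column clock.

For $t'<t$, one of the equalities $\lceil t'/2\rceil=\lceil t/2\rceil$ and $\lfloor t'/2\rfloor=\lfloor t/2\rfloor$ holds exactly when $t'=t-1$. Hence, in column $m$ of a row $t\ge1$, one of the two features for $z$ holds exactly when $z=z(t-1,m)$.

**Reading the input.** Add input tests for $b_1,\dots,b_n$. For each $m\le\min(n,B-1)$, add a conjunction saying that the column clock shows the counters of position $m$ of $U$. These counters can be computed in polynomial time by generating a prefix of $U$ using Lemma 11(2). The new features determine $C_0(m)$ at column $m$; it is blank if none of the conjunctions holds.

**The rules.** The default token is $(a_1,0,*,\square,\square,\square)$, the first cell of row $0$. The next token is determined by the first applicable case below.

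1. The accepting token is followed by EOS.
2. A tick of parity $e$ is followed by $(a_1,e,r,\square,\square,\square)$, with one rule for each possible coin value $r$.
3. A cell whose content shows a halting state is followed by the accepting token or EOS, according to that state.
4. The last cell of a row, recognized by Lemma 11(3), is followed by a tick of the opposite parity. Its letter is read from the row clock of that parity by Lemma 11(2).
5. Any other cell is followed by the next cell. Its letter is given by Lemma 11(3), and its content by (5) if the coin component is $*$ and by (6) otherwise. The symbol $z(t-1,m)$ is supplied by the lookup in the previous row, or is blank in row $0$. All other required data are in the current token.

For each token $\sigma$, the condition that $\sigma$ may come next is a Boolean circuit over the features above, of polynomial size and constant depth with unbounded fan-in. We express it as a literal of a conjunction feature using $O(1)$ further levels, and we make it a rule unless $\sigma$ is the default token.

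Along the intended output, two rules fire at each tick if $M$ is probabilistic. Neither concerns the default token, whose coin component is $*$. Everywhere else, either exactly one rule fires, or none fires and the default token is correct.

The program has polynomial size and $2L+O(1)$ levels. By Lemma 8 and induction on the output length, its transformer generates the intended output with independent fair coins $r_t$. It therefore generates the accepting token with exactly the probability that $M$ accepts $x$. If $M$ is deterministic, every next token has probability $1$, so greedy generation gives the same output. ∎
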